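\documentclass[a4paper,11pt]{scrartcl}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[left=25mm,right=25mm,top=30mm,bottom=30mm]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hk}{\mathsf{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cs}{\mathcal{C}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title{\LARGE The exact Pareto front of volume and failure probability for planar ceramics under uniform load}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the global Pareto front of volume and Weibull failure intensity for a planar, isotropic, linearly elastic ceramic under a single uniform load. The design is either a periodic porous medium with prescribed mean stress or a perforated square plate with constant normal tractions on its edges. The number and size of the holes are unrestricted. The front has an explicit description for every such load, every volume fraction and every Weibull modulus $m\ge2$. It is convex, and it is approached by grids of solid rectangles joined by bundles of fibres. The classical translation by the determinant gives nothing beyond Jensen's inequality for this problem. Our lower bound rests instead on an inequality for the smallest eigenvalue of the Hessian of the Airy function, on the set where this function exceeds its convex envelope. For non-uniform loads we obtain a lower bound along sequences of shapes with weakly convergent stresses. The same inequality bounds the Beurling--Ahlfors transform by $r-1$ on real-valued functions in $L^r$, $r\ge2$.
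\end{abstract}

\section{Introduction}
Saving material makes a ceramic component cheaper and, as a rule, less reliable. In Weibull's model the probability of failure is $1-e^{-J_1}$, where $J_1$ is the integral of a density $w$ that averages the $m$-th power of the tensile normal stress over all crack directions. Bolten, Doganay, Gottschalk and Klamroth \cite{BDGK} trace the trade-off between $J_1$ and the volume $J_0$ by integrating an ODE in the weight of the weighted sum. The resulting shapes are locally optimal within a family of splines. This leaves open where the global front lies, what the best shapes look like, and whether weighted sums reach all of them. We answer these questions for uniform loads in the plane and $m\ge 2$. If the load has principal values $a\ge b$, the infimum of the failure intensity at volume fraction $\theta\in(0,1)$ is
\begin{equation}\label{eq:front}
F(\theta)=\begin{cases}
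0,& a\le0,\\[.5ex]
\theta\,w(a/\theta,b),& b\le0<a,\\[.5ex]
\displaystyle\min_{\substack{0<\alpha,\beta\le1\\ \alpha\beta<\theta}}\Bigl\{\alpha\beta\,w\Bigl(\frac a\beta,\frac b\alpha\Bigr)+w(1,0)\frac{((1-\alpha)a+(1-\beta)b)^m}{(\theta-\alpha\beta)^{m-1}}\Bigr\},& b>0.
\end{cases}
\end{equation}

Shapes of minimal failure probability exist under a uniform cone condition \cite{BGS}. Pareto fronts in shape and topology optimization are studied numerically in \cite{BDGK,DSE,Dog}. Exact trade-off curves are classical for the compliance, where they follow from laminates and from translation by the determinant \cite{AK,KS}. For stress-based objectives there are partial relaxations \cite{AJM} and sharp bounds for particular stress components and loads \cite{Lip}. The limit of vanishing volume is treated in \cite{BIR,Bou} and, for non-quadratic energies, in \cite{Fill}. We know of no earlier exact front for the Weibull functional. The obstacle is that compression is free of charge, which makes the determinant useless as a translation (Remark~\ref{rem:poly}).

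Two ingredients are taken from the literature. The lower bound for $b\le0$ uses a quasiconvex function of \v Sver\'ak \cite{Sv}. The optimal grids have the geometry that Sigmund \cite{Sig} found for extremal stiffness, with different proportions. For $b>0$ we need the quasiconvexity, on planar stress fields, of the Burkholder--\v Sver\'ak function discussed in \cite{BMS}, and we prove it by an elementary geometric argument.

We proceed in three steps. Section~\ref{sec:lower} states the problem, proves the quasiconvexity results and fits the quasiconvex functions under the Weibull density. Section~\ref{sec:upper} constructs the grids and controls their elastic stress in $L^m$. Section~\ref{sec:results} combines both to give the front (Theorem~\ref{thm:main}) and draws consequences for general loads and for the Beurling--Ahlfors transform.

\section{Lower bounds using convex envelopes}\label{sec:lower}

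\subsection{Some notation for porous ceramics}
We write $\sigma_1\ge\sigma_2$ for the eigenvalues of a symmetric $2\times2$ matrix $\sigma$, $\sigma_{ij}$ for its entries, and $x^+=\max\{x,0\}$. We fix a real number $m\ge2$ and an isotropic, positive definite Hooke tensor $\Hk$. The strain of a displacement $u$ is $e(u)$. With the reference stress set to one, the Weibull density is
\[
w(\sigma)=\frac1{2\pi}\int_{S^1}\bigl((n^\top\sigma n)^+\bigr)^m\,\mathrm dn=w(\sigma_1,\sigma_2),\qquad
w(p,q)=\frac1\pi\int_0^1\frac{\bigl((p\xi+q(1-\xi))^+\bigr)^m}{\sqrt{\xi(1-\xi)}}\,\mathrm d\xi .
\]
The function $w(p,q)$ is symmetric, convex and positively homogeneous of degree $m$. It is $C^2$ away from the origin and smooth for $p,q>0$. For $p>0$ its first and second partial derivatives are positive. We put
\[
c=w(1,0)=\frac{\Gamma(m+\frac12)}{\sqrt\pi\,\Gamma(m+1)},\quad \ell=w_p(1,0)=mc,\quad \ell_0=w_q(1,0)=\frac{\ell}{2m-1},\quad f=w+(m-1)c .
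\]
The tangent plane at $(1,0)$ gives
\begin{equation}\label{eq:plane}
f(p,q)\ge\ell p+\ell_0q\qquad\text{for all }p,q\in\R .
\end{equation}

Let $\Sigma=\diag(a,b)$ with $a\ge b$. We treat two design problems together.
\begin{itemize}
\item[(P)] \emph{Periodic medium.} A shape is a connected open set $\Omega\subset\R^2$ with Lipschitz boundary that is invariant under some lattice, and $\av\cdot$ is the mean over a cell. An equilibrium field is a periodic, symmetric, divergence free field $\sigma\in L^2_{\rm loc}(\R^2)$ that vanishes outside $\Omega$ and has mean $\Sigma$. Displacements are sums of a linear map and a periodic $H^1$ function on $\Omega$.
\item[(Q)] \emph{Square plate.} A shape is a connected Lipschitz domain $\Omega\subset\widehat\Omega=(0,1)^2$ that contains all points of $\widehat\Omega$ near $\partial\widehat\Omega$, and $\av\cdot$ is the integral over $\widehat\Omega$. An equilibrium field is a symmetric, divergence free field $\sigma\in L^2(\widehat\Omega)$ that vanishes outside $\Omega$ and satisfies $\sigma n=\Sigma n$ on $\partial\widehat\Omega$. Displacements belong to $H^1(\Omega)$.
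\end{itemize}
By Korn's inequality, exactly one equilibrium field has the form $\Hk e(u)$ in $\Omega$. This is the elastic stress $\sigma_\Omega$. The objectives and their weighted sum are
\[
J_0(\Omega)=\av{\one_\Omega},\qquad J_1(\Omega)=\av{w(\sigma_\Omega)}\in[0,\infty],\qquad J_\lambda=(1-\lambda)J_0+\lambda J_1 .
\]
By the \emph{Pareto front} we mean the graph of $F(\theta)=F(\theta,\Sigma)=\inf\{J_1(\Omega):J_0(\Omega)\le\theta\}$ for $0<\theta\le1$. The infimum is not required to be attained.

\begin{definition}
A continuous function $W$ on symmetric matrices is \emph{quasiconvex} if $\av{W(\sigma)}\ge W(\av\sigma)$ for all smooth, periodic, symmetric, divergence free fields $\sigma$. It is a \emph{calibration} if, in addition, it grows at most quadratically, is bounded below by a linear function, and satisfies $W(0)=0$ and $W\le f$.
\end{definition}

For a calibration, the defining inequality extends to $L^2$ fields by mollification. It also applies in (Q), because the periodic continuation of an equilibrium field is divergence free and has mean $\Sigma$. Hence in both problems
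\begin{equation}\label{eq:calib}
J_1(\Omega)+(m-1)c\,J_0(\Omega)\ge\av{W(\sigma_\Omega)}\ge W(\Sigma).
\end{equation}

\begin{remark}\label{rem:poly}
The usual choice is $W(\sigma)=\Lambda:\sigma+\kappa\det\sigma$. Testing $W\le f$ with $\sigma=-sI$, $s\to\infty$, gives $\kappa\le0$. Testing with $\diag(p,-s)$ gives $\Lambda_{22}+\kappa p\ge0$ for all $p>0$, hence $\kappa\ge0$. So $\kappa=0$, and one obtains at best Jensen's bound $F(\theta)\ge\theta^{1-m}w(\Sigma)$.
\end{remark}

\subsection{The smallest eigenvalue outside the contact set}

\begin{lemma}\label{lem:triangle}
Let $T$ be a closed triangle with vertices $v_1,v_2,v_3$ and angles $\omega_1,\omega_2$ at $v_1,v_2$. Let $\varphi\in C^2(T)$ vanish at the vertices and satisfy $\varphi\ge-\varepsilon$ on $T$. Then
\[
\int_T(D^2\varphi)_2\,\mathrm dx\le2(\omega_1+\omega_2)\,\varepsilon .
\]
\end{lemma}
\begin{proof}
For $x\in T$ and $i=1,2$ let $r_i=|x-v_i|$ and $u_i=(x-v_i)/r_i$. Let $\vartheta_i\in[0,\omega_i]$ be the angle at $v_i$ between the side $v_1v_2$ and $x$. Let $\Gamma$ be the arc of the hyperbola $r_1-r_2=\text{const}$ that leads from the side $v_1v_2$ to $v_3$; it is a segment if $\omega_1=\omega_2$. By the law of sines, $\tan(\vartheta_1/2)/\tan(\vartheta_2/2)$ is constant on $\Gamma$. Hence both angles increase along $\Gamma$, and $\Gamma$ cuts $T$ into two fans $T_i$, consisting of the segments from $v_i$ to $\Gamma$. Polar coordinates, integration by parts in the radius and $\varphi(v_i)=0$ give
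\[
\int_{T_i}u_i^\top D^2\varphi\,u_i\,\mathrm dx=\int_\Gamma(r_i\,u_i\cdot\nabla\varphi-\varphi)\,\mathrm d\vartheta_i .
\]
Put $\vartheta=\vartheta_1+\vartheta_2$. The vectors $u_1,u_2$ enclose the angle $\pi-\vartheta$, and the unit tangent $\mathbf t$ of the hyperbola bisects this angle. Thus $u_1+u_2=2\sin(\vartheta/2)\,\mathbf t$ and $r_i\,\mathrm d\vartheta_i=\cos(\vartheta/2)\,\mathrm ds$ on $\Gamma$. The normal derivatives therefore cancel in the sum of the two identities, and
\[
\int_T(D^2\varphi)_2\,\mathrm dx\le\int_\Gamma(\sin\vartheta\,\mathrm d\varphi-\varphi\,\mathrm d\vartheta)=-\int_\Gamma(1+\cos\vartheta)\,\varphi\,\mathrm d\vartheta\le2(\omega_1+\omega_2)\varepsilon .
\]
There are no boundary terms, since $\vartheta=0$ at one end of $\Gamma$ and $\varphi=0$ at the other.
\end{proof}

Parts (i) and (ii) of the next lemma are the classical properties of Alexandrov's contact set. The new information is (iii).

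\begin{lemma}\label{lem:contact}
Let $\sigma$ be smooth, periodic, symmetric and divergence free, with positive definite mean. Then there is a closed periodic set $\Cs$ such that
\begin{itemize}
\item[(i)] $\sigma\ge0$ almost everywhere on $\Cs$, and $\av{\one_\Cs\sigma}\le\av\sigma$ as quadratic forms;
\item[(ii)] $\av{\one_\Cs\det\sigma}=\det\av\sigma$;
\item[(iii)] $\av{(1-\one_\Cs)\,\sigma_2}\le0$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $\sigma=\cof D^2\varphi$, where the Airy function $\varphi$ is the sum of $\frac12x^\top Mx$, $M=\cof\av\sigma$, and a smooth periodic function. On symmetric matrices, $\cof$ is conjugation by a quarter turn, so we may argue with $D^2\varphi$. Let $\psi$ be the convex envelope of $\varphi$ and $\Cs=\{\varphi=\psi\}$. A lattice translation changes $\varphi$ by an affine function, and changes $\psi$ by the same function. Hence $\varphi-\psi$ is periodic.

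(i) With $K=\sup|D^2\varphi|$, the function $x\mapsto\frac12(\psi(x+y)+\psi(x-y)-K|y|^2)$ is a convex minorant of $\varphi$, and so lies below $\psi$. Therefore $0\le D^2\psi\le KI$ and $\psi\in W^{2,\infty}_{\rm loc}$. It follows that $D^2\psi=D^2\varphi$ almost everywhere on $\Cs$. Since $\av{D^2\psi}=M$, we obtain (i).

(ii) The determinant is a null Lagrangian, so $\av{\det D^2\psi}=\det M$. Suppose that $\psi$ has a positive definite second derivative at some $x\notin\Cs$, and let $l$ be its tangent plane there. For small $\varepsilon>0$, the function $\max\{\psi,l+\varepsilon\}$ is then a larger convex minorant of $\varphi$, which is impossible. Thus $\det D^2\psi=0$ almost everywhere outside $\Cs$.

(iii) Let $\mathcal L$ be the period lattice and $1/\delta\in\mathbb N$. Constants $C$ do not depend on $\delta$. Let $\psi_\delta$ be the largest convex function that lies below $\varphi$ on $\delta\mathcal L$. It differs from $\frac12x^\top Mx$ by a periodic function. Its graph is the lower convex hull of a discrete set, so it is affine on the bounded polygons of a periodic tiling. The vertices of this tiling lie in $\delta\mathcal L$, and $\psi_\delta=\varphi$ there. We triangulate the polygons periodically without adding vertices.

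By convexity, $\psi_\delta$ lies below the linear interpolant of $\varphi$ on a uniform triangulation of $\delta\mathcal L$. Hence $\psi_\delta\le\varphi+C\delta^2$, and consequently $\psi_\delta\le\psi+C\delta^2$.

Let $G_\delta$ be the union of the triangles $T$ of diameter at least $\sqrt\delta$. In such a triangle let $v_1v_2$ be a longest side. Then $\omega_1,\omega_2$ are acute, and
\[
\sin\omega_i=\frac{2|T|}{|v_1-v_2|\,|v_3-v_i|}\le C\delta^{-3/2}|T| .
\]
Lemma~\ref{lem:triangle}, applied to $\varphi-\psi_\delta$, gives $\int_T\sigma_2\le C\sqrt\delta\,|T|$. We sum over the triangles modulo $\mathcal L$ and use $\sigma_2\ge0$ on $\Cs$ to get
\[
\av{\one_{G_\delta\setminus\Cs}\,\sigma_2}\le\av{\one_{G_\delta}\sigma_2}\le C\sqrt\delta .
\]
At every vertex we have $\varphi-\psi=\psi_\delta-\psi\le C\delta^2$. Since $\varphi-\psi$ is Lipschitz, $\varphi-\psi\le C\sqrt\delta$ outside $G_\delta$. Thus $\one_{G_\delta\setminus\Cs}\to1-\one_\Cs$ pointwise, and (iii) follows by dominated convergence.
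\end{proof}

\begin{theorem}\label{thm:qc}
The following functions are quasiconvex:
\begin{itemize}
\item[(i)] $U_{\mu,\kappa}(\sigma)=\sigma_1+\sigma_2^+(\mu-\kappa\sigma_1)^+$ for $\mu\le1$ and $\kappa\ge0$;
\item[(ii)] $V_\rho(\sigma)=\sigma_1^+(\sigma_2+\rho)^+$ for $\rho\ge0$.
\end{itemize}
\end{theorem}
\begin{proof}
After a rotation, $\av\sigma=\Sigma=\diag(a,b)$ with $a\ge b$.

(i) If the second term of $U_{\mu,\kappa}$ vanishes at $\Sigma$, the claim follows from the convexity of $\sigma_1$. Otherwise $b>0$ and Lemma~\ref{lem:contact} applies. Outside $\Cs$ we use $U_{\mu,\kappa}(\sigma)\ge\tr\sigma-\sigma_2$. On $\Cs$ we use $0\le\sigma_2\le\sigma_{22}$, which gives $U_{\mu,\kappa}(\sigma)\ge\tr\sigma-(1-\mu)\sigma_{22}-\kappa\det\sigma$. Together,
\[
\av{U_{\mu,\kappa}(\sigma)}\ge a+b-(1-\mu)b-\kappa ab=U_{\mu,\kappa}(\Sigma).
\]

(ii) This is a consequence of \cite{Sv}, and we include the short argument. We may assume $a>0$ and $b+\rho>0$. Apply Lemma~\ref{lem:contact} to $\sigma'=\sigma+\diag(0,\rho)$. On $\Cs$ we have $\sigma_1\ge\sigma_{11}\ge0$ and $\sigma_2+\rho\ge0$, so $\det\sigma'=\det\sigma+\rho\sigma_{11}\le V_\rho(\sigma)$. As $V_\rho\ge0$, we get $\av{V_\rho(\sigma)}\ge a(b+\rho)$.
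\end{proof}

\subsection{Calibrations for the Weibull density}
Fitting these functions under $f$ requires one inequality for $w$, which is conveniently stated in terms of moments. For $0<r\le1$ put $X=\xi+r(1-\xi)$ and $Y=\xi/X$. Let $\E$ be the expectation for the probability measure on $(0,1)$ proportional to $X^m(\xi(1-\xi))^{-1/2}\mathrm d\xi$, and set
\[
A=\E Y,\quad z=\E Y(1-Y),\quad P=(\E Y^2)^{1/2},\quad Q=(\E(1-Y)^2)^{1/2},\quad\Theta=PQ-z\ge0 .
\]
At a point $(p,q)$ with $p>0$ and $q=rp$, differentiation under the integral gives
\begin{equation}\label{eq:moments}
p\,w_p=mA\,w,\qquad(p^2w_{pp},\ pq\,w_{pq},\ q^2w_{qq})=m(m-1)\,w\cdot(P^2,\ z,\ Q^2).
\end{equation}

\begin{lemma}\label{lem:moments}
For $0<r\le1$ the function $G(x)=(A+(m-1)x)^m/(1+mx)^{m-1}$ is strictly increasing on $[0,\infty)$, and $c/w(1,r)\le G(\Theta)$.
\end{lemma}
\begin{proof}
With $B=1-A$ we have
\[
(\log G)'(x)=\frac{m(m-1)(B+x)}{(A+(m-1)x)(1+mx)}>0 .
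\]
Let $v$ be the variance of $Y$ and $\mu_3=\E(Y-A)^3$. Put $S=P+Q$, $d=P-Q$ and $N=PQ+z$. From $A=P^2+z$, $B=Q^2+z$ and $AB=z+v$ one obtains
\begin{equation}\label{eq:ids}
\begin{gathered}
v=\Theta N,\qquad S^2=1+2\Theta,\qquad A-B=Sd,\qquad z+2v=S^2N-PQ,\\
B+\Theta=QS,\qquad v-B\Theta=Q\Theta d,\qquad QA-PB=\Theta d .
\end{gathered}
\end{equation}
A dot denotes $r\,\mathrm d/\mathrm dr$. Since $\dot Y=-Y(1-Y)$ and $\dot X/X=1-Y$, every polynomial $g$ satisfies
\begin{equation}\label{eq:dot}
(\E g(Y))^{\textstyle\cdot}=-\E[g'(Y)Y(1-Y)]-m\operatorname{Cov}(g(Y),Y).
\end{equation}
In particular $\dot A=-z-mv<0$. As $A=\frac12$ for $r=1$, we have $d\ge0$.

We first bound $\mu_3$. The density $\varrho$ of $Y$ is proportional to $(y(1-y))^{-1/2}(1-(1-r)y)^{-m-1}$. Hence $(y(1-y)\varrho)'=\chi\varrho$ with the concave function
\[
\chi(y)=\frac12-y+(m+1)(1-r)\frac{y(1-y)}{1-(1-r)y}.
\]
The polynomial $g(y)=(y-A)^2-(\mu_3/v)(y-A)-v$ is orthogonal to all affine functions, and so has two roots in $(0,1)$. If $l$ is the chord of $\chi$ through these roots, then $g\,(\chi-l)\le0$. Integration by parts gives
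\[
0\le-\E[g\chi]=\E[g'(Y)Y(1-Y)]=-2\mu_3-2(A-B)v-\mu_3z/v .
\]
Using \eqref{eq:ids} and $(S^2N-PQ)(S^2N+PQ)\le S^4N^2$, we conclude that
\begin{equation}\label{eq:skew}
-\mu_3\ge\frac{2(A-B)v^2}{z+2v}=\frac{2Sd\,\Theta^2N^2}{S^2N-PQ}\ge\frac{2d\,\Theta^2(S^2N+PQ)}{S^3}.
\end{equation}

Next, \eqref{eq:dot} gives
\[
2P\dot P=-2P^2B-(m-2)(\mu_3+2Av),\qquad2Q\dot Q=2Q^2A+(m-2)(2Bv-\mu_3).
\]
By \eqref{eq:ids}, \eqref{eq:skew} and $m\ge2$,
\[
\dot S=\Theta d+(m-2)\frac{-\mu_3S-2v\Theta d}{2PQ}\ge\Theta d+(m-2)\frac{\Theta^2d}{S^2}=\frac{\Theta d\,(1+m\Theta)}{S^2}.
\]
Since $\dot\Theta=S\dot S$, this says that $(B+\Theta)\dot\Theta/(1+m\Theta)\ge v-B\Theta$.

Finally let $H(r)=\log\bigl(G(\Theta)\,w(1,r)/c\bigr)$. From $(\log w(1,r))^{\textstyle\cdot}=mB$ and the formula for $\dot A$ we get
\[
\dot H=\frac{m(m-1)}{A+(m-1)\Theta}\Bigl(B\Theta-v+\frac{(B+\Theta)\dot\Theta}{1+m\Theta}\Bigr)\ge0 .
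\]
As $r\to0$ we have $A\to1$, $\Theta\to0$ and $w(1,r)\to c$. Hence $H\to0$, and $H\ge0$ on $(0,1]$.
\end{proof}

\begin{lemma}\label{lem:curve}
For $0<p<1$ let $k(p)=\min_{q>0}(f(p,q)-\ell p)/q$. Then
\begin{itemize}
\item[(i)] the minimizer $\hat q(p)$ is the unique positive solution $q$ of
\begin{equation}\label{eq:curve}
f(p,q)-q\,w_q(p,q)=\ell p;
\end{equation}
\item[(ii)] $\hat q$ and $k$ are smooth, $\hat q'<0$ and $k'\le0$, and $\hat q(p)\to0$, $k(p)\to\ell_0$ as $p\to1$;
\item[(iii)] $\hat q$ has exactly one fixed point $t$, namely the positive root of $(m-2)t^m+2mc\,t=2(m-1)c$;
\item[(iv)] $k$ is convex on $[t,1)$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) The function $q\mapsto f(p,q)-\ell p$ is strictly convex and superlinear. Its value at $0$ is $c(p^m-mp+m-1)>0$. So exactly one tangent at a point $q>0$ passes through the origin.

(ii) Smoothness follows from the implicit function theorem. Evaluate $w$ and its derivatives at $(p,q)$ with $q=\hat q(p)$, and put $\kappa=-k'$. Then $k=w_q$ and $q\kappa=\ell-w_p$. Differentiating these two identities gives
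\begin{equation}\label{eq:kpp}
\hat q'=-\frac{w_{pq}+\kappa}{w_{qq}},\qquad q\,k''=w_{pp}-\frac{(w_{pq}+\kappa)^2}{w_{qq}} .
\end{equation}
By Euler's identity, \eqref{eq:curve} is equivalent to
\begin{equation}\label{eq:euler}
p(\ell-w_p)=(m-1)(c-w).
\end{equation}
Convexity gives $c=w(1,0)\ge w_p-(m-1)w$. Thus $\ell-w_p\ge(m-1)(c-w)=p(\ell-w_p)$, which implies $\kappa\ge0$ and $\hat q'<0$. The limits follow from $\int_0^{\hat q}y\,w_{qq}(p,y)\,\mathrm dy=f(p,0)-\ell p\to0$.

(iii) Use (ii), and insert $w(t,t)=t^m$ and $w_q(t,t)=\frac m2t^{m-1}$ in \eqref{eq:curve}.

(iv) For $p\ge t$ we have $r=q/p\le1$. Define $u\ge0$ by $c=(1+mu)\,w(p,q)$. Then \eqref{eq:moments} and \eqref{eq:euler} give $p=(A+(m-1)u)/(1+mu)$. Hence $G(u)=p^m(1+mu)=c/w(1,r)$, and Lemma~\ref{lem:moments} yields $u\le\Theta$. Therefore
\[
pq\,\kappa=m(m-1)\,w\,u\le m(m-1)\,w\,\Theta=pq\,\bigl(\sqrt{w_{pp}w_{qq}}-w_{pq}\bigr),
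\]
and $k''\ge0$ by \eqref{eq:kpp}.
\end{proof}

\begin{proposition}\label{prop:calib}
\begin{itemize}
\item[(i)] Let $p\in[t,1)$ and $q=\hat q(p)$. There are $\kappa\ge0$ and $\ell_1\le\ell$, with $\ell_1=\ell$ if $p=t$, such that
\begin{equation}\label{eq:bilinear}
f(x,y)\ge\ell x+\ell_1y-\kappa xy\qquad\text{for all }x,y\ge0,
\end{equation}
with equality at $(p,q)$. There is a calibration with $W(\Sigma)\ge\ell a+\ell_1b-\kappa ab$ whenever $b>0$.
\item[(ii)] Let $p>0\ge b$ satisfy $p\,w_p(p,b)=f(p,b)$. There is a calibration with $W(\diag(a,b))=a\,f(p,b)/p$ for all $a>0$.
\end{itemize}
\end{proposition}
\begin{proof}
(i) Let $\ell_1-\kappa x$ be the tangent of $k$ at $p$. Equality at $(p,q)$ is clear. We have $\ell_1=w_q+(p/q)(\ell-w_p)$, which equals $\ell$ for $p=t$. By Lemma~\ref{lem:curve}(iv), $\ell_1=k-pk'$ is nonincreasing in $p$, so $\ell_1\le\ell$. By symmetry of $f$ it thus suffices to prove \eqref{eq:bilinear} for $x\ge y\ge0$.

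For $t\le x<1$ we have $f(x,y)-\ell x\ge y\,k(x)\ge y(\ell_1-\kappa x)$. For $x\ge1$ we use \eqref{eq:plane} and $\ell_0=k(1^-)\ge\ell_1-\kappa x$. For $x<t$, the tangent at $p$ lies below the tangent at $t$, so we may assume $p=t$. The tangent plane of $f$ at $(t,t)$ then gives
\[
f(x,y)\ge\ell(x+y)-\kappa xy+\kappa(t-x)(t-y)\ge\ell(x+y)-\kappa xy .
\]
This proves \eqref{eq:bilinear}. Now put
\[
W(\sigma)=\ell\sigma_1+\ell_0\sigma_2+\sigma_2^+(\ell_1-\ell_0-\kappa\sigma_1)^+ .
\]
Then $W\le f$ by \eqref{eq:plane} and \eqref{eq:bilinear}. Moreover, $(W-\ell_0\tr)/(\ell-\ell_0)$ has the form in Theorem~\ref{thm:qc}(i). So $W$ is a calibration with the stated property.

(ii) For $y\le0$ let $g(y)=\min_{x>0}f(x,y)/x>0$. As in Lemma~\ref{lem:curve}, the minimizer $x$ is the unique solution of $x\,w_p(x,y)=f(x,y)$. At $(x,y)$ we have
\[
g=w_p,\qquad g'=w_q/x>0,\qquad x\,g''=w_{qq}-(w_{pq}-g')^2/w_{pp}.
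\]
Euler's identity gives $(m-1)w_q=x\,w_{pq}+y\,w_{qq}\le x\,w_{pq}$, so $0<g'\le w_{pq}$. Since $w$ is convex, $g''\ge0$. Also $g(0)=\ell$ and $g'(0)=\ell_0$.

Write the tangent of $g$ at $b$ as $g'(b)(y+\rho)$, where $\rho>0$, and put $W=g'(b)V_\rho$. Then $W(\diag(a,b))=a\,g(b)=a\,f(p,b)/p$. It remains to check $W\le f$ at eigenvalues $x\ge y$ with $x>0$. If $y\le0$, then $W\le x\,g(y)\le f$. If $y>0$, then $W\le x(\ell+\ell_0y)$ by convexity of $g$. For $x\le1$ this is at most $f$ by \eqref{eq:plane}. For $x\ge1$ we use $f(x,y)\ge c\,(x^m+m-1)+\ell_0x^{m-1}y\ge\ell x+\ell_0xy$.
\end{proof}

\section{Upper bounds by grids of fibres}\label{sec:upper}
The stress fields that saturate our calibrations are piecewise constant. We have to show that the elastic stress of an actual shape is close to them in $L^m$. Convergence in energy is not sufficient for this, so we include boundary layers. The first lemma is Saint-Venant's principle in the form we need.

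\begin{lemma}\label{lem:layer}
Let $K$ be a connected Lipschitz domain in the cylinder $\R\times(\R/\mathbb Z)$, and let $K_n=K\cap\{n<x<n+1\}$. Suppose that each end of $K$ is a half strip or a half cylinder. The latter may have $1$-periodic holes, provided that its slices $K_n$ are connected Lipschitz domains that wind around the cylinder. Let $\zeta\in L^2(K)$ be a symmetric field with bounded support. Then there are a displacement $v$ and $\nu>0$ such that $\|e(v)\|_{L^2(K_n)}\le Ce^{-\nu|n|}$ and
\begin{equation}\label{eq:layer}
\int_K(\Hk e(v)-\zeta):e(\phi)=0\qquad\text{whenever }e(\phi)\in L^2(K).
\end{equation}
\end{lemma}
\begin{proof}
By Korn's inequality on bounded parts of $K$, the strains form a closed subspace of $L^2(K)$. This gives $v$. Let $E_n$ be its energy in $\{x>n\}$, for large $n$. Test \eqref{eq:layer} with $\chi(x)(v-r_n)$, where $\chi$ rises from $0$ to $1$ on $[n,n+1]$ and $r_n$ is the rigid motion from Korn's inequality on $K_n$. It is a translation if $K_n$ winds around the cylinder. We obtain $E_{n+1}\le C(E_n-E_{n+1})$, hence geometric decay. The same argument applies to an end at $-\infty$.
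\end{proof}

We call a family of shapes $\Omega_h$, with the unit square as cell or plate, \emph{regular at scale $h$} if in every disc of radius $2h$ it coincides, up to translation and scaling by $h$, with a part of one of finitely many bounded patterns. The boundaries of the patterns must be smooth, except for convex right angles with straight sides. For such a family,
\begin{equation}\label{eq:local}
|\sigma_{\Omega_h}(x)|\le C\bigl(1+h^{-1}\|\sigma_{\Omega_h}\|_{L^2(B_h(x))}\bigr).
\end{equation}
In the interior and at smooth boundary points this is the local estimate of \cite{ADN}. At a convex corner it is the boundedness of the Hessian of the biharmonic Airy function, whose Cauchy data are those of a quadratic polynomial; see \cite{Kon} or \cite[Theorem 1.1]{MM}.

\begin{lemma}\label{lem:transfer}
Let $\Omega_h$ be regular at scale $h$. Let $\sigma^0_h$ and $\tau_h$ be uniformly bounded fields on $\Omega_h$ with $\|\tau_h-\sigma_h^0\|_{L^2}=O(h^{1/2})$. Suppose that for every $\gamma<1$ the field $\tau_h$ lies within $O(h^\gamma)$ in $L^2$ both of an equilibrium field and of a field $\Hk e(u_h)$, where $u_h$ is a displacement. Then $J_1(\Omega_h)-\av{w(\sigma^0_h)}\to0$.
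\end{lemma}
\begin{proof}
Differences of equilibrium fields are orthogonal to strains. Hence $\|\sigma_{\Omega_h}-\tau_h\|_{L^2}=O(h^\gamma)$; this is the hypercircle argument of \cite{PS}. By \eqref{eq:local}, $\|\sigma_{\Omega_h}\|_{L^\infty}=O(h^{\gamma-1})$. For $\gamma$ close to $1$ it follows that
\[
\|\sigma_{\Omega_h}-\sigma_h^0\|_{L^m}^m\le C\,h\cdot h^{-(m-2)(1-\gamma)}\to0 .
\]
The claim follows because $w^{1/m}$ is Lipschitz.
\end{proof}

\begin{proposition}\label{prop:grid}
Let $\alpha,\beta,\eta_1,\eta_2\in(0,1)$, $p=a/\beta$ and $q=b/\alpha$. In both problems \emph{(P)} and \emph{(Q)} there is a sequence of shapes along which
\begin{align*}
J_0&\to\alpha\beta+\eta_1(1-\alpha)\beta+\eta_2\,\alpha(1-\beta),\\
J_1&\to\alpha\beta\,w(p,q)+\eta_1(1-\alpha)\beta\,w(p/\eta_1,0)+\eta_2\,\alpha(1-\beta)\,w(q/\eta_2,0).
\end{align*}
\end{proposition}
\begin{proof}
By continuity we may take $\alpha,\beta$ rational, and we let $h\to0$ with $\alpha/h,\beta/h\in\mathbb N$.

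\emph{The grid.} Place a rectangle $R$ of width $\alpha$ and height $\beta$ at the centre of each cell of $\mathbb Z^2$. Divide its sides into segments of length $h$. From the middle of each segment, a straight fibre leads to the neighbouring rectangle. Horizontal fibres have width $\eta_1h$ and vertical fibres have width $\eta_2h$. The re-entrant corners are smoothed by adding small fillets of fixed shape, scaled by $h$ and symmetric about the fibre axes. The resulting shapes $\Omega_h$ are regular at scale $h$.

Let $\sigma^0_h$ equal $\diag(p,q)$ in $R$, $\diag(p/\eta_1,0)$ and $\diag(0,q/\eta_2)$ in the two kinds of fibres, and $0$ elsewhere. Then $J_0(\Omega_h)$ and $\av{w(\sigma_h^0)}$ have the stated limits. We verify the hypotheses of Lemma~\ref{lem:transfer}.

\emph{The boundary layer at one side.} Consider the right side $E$ of $R$, and rescale so that $h=1$ and $E\subset\{x=0\}$. Let $K$ be the half plane $\{x<0\}$ with a periodic comb of infinitely long fibres attached, and continue $\sigma^0$ to $K$. Let $\chi(y)$ be periodic with $\chi''=\sigma^0_{11}(0^+,y)-p$. Let $\iota(x)$ be smooth, equal to $0$ near $-1$ and to $1$ near $0$. Adding $\cof D^2(\iota\chi)$ to $\sigma^0$ in $\{-1<x<0\}$ gives a divergence free field $\tau^0$ with zero traction on $\partial K$.

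Choose a Lipschitz displacement $u^0$ with periodic gradient, symmetric about a fibre axis, such that $\Hk e(u^0)=\sigma^0$ for $|x|\ge1$. Apply Lemma~\ref{lem:layer} with $\zeta=\tau^0-\Hk e(u^0)$; we may take $v$ symmetric. Then $u_E=u^0+v$ and $\tau_E=\Hk e(u_E)$ form a traction free elastic state on $K$. By local regularity and after scaling back,
\[
|\tau_E-\sigma^0_h|\le Ce^{-\nu|x|/h}.
\]
By this decay, $\tau_E$ and $\sigma_h^0$ carry the same force and moment through each fibre. On each end, $v$ converges exponentially to a rigid motion, which by symmetry is a translation along the fibres. Let $u_R$ be the linear displacement with stress $\diag(p,q)$ and no rotation. We normalize $u_E$ so that $v_E=u_E-u_R$ satisfies $|v_E|/h+|\nabla v_E|\le Ce^{-\nu|x|/h}$ for $x<0$. The other three sides are treated alike.

\emph{The equilibrium field.} Let $Z_E$ consist of $R$ and the half fibres, with their fillets, that start at $E$. In each cell put
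\[
\tau_h=\sigma_h^0+\sum_E\one_{Z_E}(\tau_E-\sigma_h^0).
\]
This field is uniformly bounded and lies within $O(h^{1/2})$ of $\sigma_h^0$ in $L^2$. The term for $E$ restores equilibrium across $E$, but leaves two kinds of unbalanced tractions.

The first kind acts on the other three sides of $R$. It has zero total force and moment, because this holds for the traction of $\tau_E-\diag(p,q)$ on $E$. Its norm in $L^{1/\gamma}(\partial R)$ is $O(h^\gamma)$. Traces of $H^1(R)$ lie in every $L^r(\partial R)$ with $r<\infty$. By Korn's inequality on the fixed rectangle, these tractions are therefore cancelled by a field in $R$ with $L^2$ norm $O(h^\gamma)$.

The second kind acts on the middle cross-sections of the fibres. It is exponentially small and has zero force and moment on each fibre. It is cancelled within the last square piece of each half fibre.

The corrected field has the tractions of $\sigma_h^0$ on the cell boundary. Its mean is thus $\diag(p\beta,q\alpha)=\Sigma$, and it is an equilibrium field.

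\emph{The displacement.} Put $u_h=u_R+\sum_Ev_E$ in $R$. On the half fibres at $E$ put $u_h=u_E+\iota_E\sum_{E'\ne E}v_{E'}$, where the cutoff $\iota_E$ equals $1$ on $E$ and vanishes at distance $h$ from $E$. The last term matters only near the corners of $R$, and its gradient has $L^2$ norm $O(h)$. Near the cell boundary we cut off the exponentially small non-affine part of $u_E$. The difference of $u_h$ between opposite sides of the cell is then the same vector for all fibres. So $u_h$ extends to a displacement for (P), and $\|\Hk e(u_h)-\tau_h\|_{L^2}=O(h)$. This proves the claim for (P).

\emph{The plate.} Fix one of the grids $\Omega$ above, with displacement $u$ and bounded elastic stress $\sigma$. Its holes are bounded and have disjoint closures. For $1/\varepsilon\in\mathbb N$ let $\Omega^\varepsilon$ be $\widehat\Omega$ minus those holes of $\varepsilon\Omega$ that lie in $\widehat\Omega$ at distance at least $\varepsilon$ from $\partial\widehat\Omega$. These shapes are regular at scale $\varepsilon$, and $J_0(\Omega^\varepsilon)\to J_0(\Omega)$. It suffices to apply Lemma~\ref{lem:transfer} with $\sigma^0_\varepsilon=\sigma(\cdot/\varepsilon)$ and to pass to a diagonal sequence. Note that, by Korn's inequality on a collar, a displacement extends across each hole with strain controlled by the strain in the collar.

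For a side $E$ of $\widehat\Omega$, rescaled to lie in $\{x=0\}$, let $K$ be $\{x>0\}$ minus the holes contained in $\{x\ge1\}$. Write $\sigma=\Sigma+\cof D^2\varphi$ with $\varphi$ periodic. Put $\tau^0=\Sigma+\cof D^2(\iota\varphi)$, where now $\iota(x)=0$ near $0$ and $\iota(x)=1$ for $x\ge1$. Lemma~\ref{lem:layer} with $\zeta=\tau^0-\Hk e(u)$ gives an elastic field $\tau_E=\Hk e(u+v_E)$ on $K$ with traction $\Sigma n$ on $E$. We extend it by zero and scale back, so that $|\tau_E-\sigma^0_\varepsilon|\le Ce^{-\nu x/\varepsilon}$.

The field $\tau_\varepsilon=\sigma_\varepsilon^0+\sum_E(\tau_E-\sigma^0_\varepsilon)$ is divergence free in $\widehat\Omega$ and vanishes outside $\Omega^\varepsilon$. Its traction differs from $\Sigma n$ by a balanced load that decays exponentially, at scale $\varepsilon$, away from the four corners. As before, this load is cancelled at cost $O(\varepsilon^\gamma)$. The trace and Korn constants are uniform by the extension across holes.

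Finally, take $u+\sum_Ev_E$, suitably scaled and extended, as the displacement. Its stress differs from $\tau_\varepsilon$ only in the filled holes. In a hole that is filled because of a single side $E$, the difference is $\sum_{E'\ne E}\Hk e(v_{E'})$, which decays exponentially away from the corners. Only boundedly many holes are filled because of two sides. The $L^2$ norm of the difference is thus $O(\varepsilon)$.
\end{proof}

\section{The Pareto front and its consequences}\label{sec:results}

\subsection{The Pareto front for uniform loads}

\begin{theorem}\label{thm:main}
Let $m\ge2$ and $\Sigma=\diag(a,b)$ with $a\ge b$. For both problems \emph{(P)} and \emph{(Q)} the following holds.
\begin{itemize}
\item[(i)] $F(\theta)$ is given by \eqref{eq:front} for $0<\theta<1$, and $F(1)=w(a,b)$. In particular, $F$ does not depend on the elastic constants.
\item[(ii)] Let $b>0$, let $t$ and $\hat q$ be as in Lemma~\ref{lem:curve}, and define $s_0>a$ by $\hat q(a/s_0)=b/s_0$. For $s\ge s_0$ put
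\[
p=\max\{a/s,t\},\quad q=\hat q(p),\quad\alpha=\frac b{sq},\quad\beta=\frac a{sp},\quad v=\frac{(1-\alpha)a+(1-\beta)b}s .
\]
Then the whole front is traced by
\begin{equation}\label{eq:trace}
\theta(s)=\alpha\beta+v,\qquad F(\theta(s))=s^m\bigl(\alpha\beta\,w(p,q)+c\,v\bigr).
\end{equation}
\item[(iii)] $F$ is convex. For every $\theta\in(0,1]$ there is $\lambda\in(0,1]$ with $\inf_\Omega J_\lambda(\Omega)=(1-\lambda)\theta+\lambda F(\theta)$. In \eqref{eq:trace} one may take $\lambda=1/(1+(m-1)c\,s^m)$.
\end{itemize}
\end{theorem}
\begin{proof}
Replacing $\Sigma$ by $\Sigma/s$ divides $J_1$ by $s^m$. So \eqref{eq:calib} gives, for every calibration $W$ and every $s>0$,
\begin{equation}\label{eq:support}
F(\theta')\ge s^m\bigl(W(\Sigma/s)-(m-1)c\,\theta'\bigr)\qquad\text{for all }\theta'\in(0,1].
\end{equation}
For $a>0$ and given $\theta$ we find $W$ and $s$ for which equality holds at $\theta'=\theta$. This also proves (iii). For $\theta=1$ the upper bound $w(a,b)$ is attained by the shape without holes, so upper bounds are needed only for $\theta<1$.

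\emph{Case $a\le0$.} Proposition~\ref{prop:grid} with small $\alpha,\beta$ gives $F=0$, and (iii) holds with $\lambda=1$.

\emph{Case $b\le0<a$.} Put $p=a/\theta$. At $(p,b)$ we have $p\,w_p-w=(m-1)w-b\,w_q>0$. After scaling we may assume that this number is $(m-1)c$. Proposition~\ref{prop:calib}(ii) and \eqref{eq:support} with $s=1$ give
\[
F(\theta)\ge\theta f(p,b)-(m-1)c\,\theta=\theta\,w(a/\theta,b).
\]
For the converse, use Proposition~\ref{prop:grid} with $\beta<\theta$, $\eta_1=\frac12$ and $\eta_2<\theta-\beta$. The limiting volume is less than $\theta$, and the vertical fibres do not contribute to $J_1$. Let $\alpha\to1$ and then $\beta\to\theta$.

\emph{Case $b>0$.} The ratio $\hat q(p)/p$ decreases strictly on $(0,1)$, and runs from $1$ to $0$ on $[t,1)$. Hence $s_0$ is well defined and $a/s_0\in[t,1)$. For $s\ge s_0$ we have $p\le a/s_0$ and $q\ge b/s_0$. Thus $\alpha,\beta\in(0,1]$, and $\alpha<1$ if $s>s_0$. The function $\theta(s)$ is continuous, equals $1$ at $s_0$ and tends to $0$ as $s\to\infty$. Since $v=p(1-\alpha)\beta+q\,\alpha(1-\beta)$ with $p,q<1$, it is less than $1$ for $s>s_0$. So its range is $(0,1]$.

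Fix $s\ge s_0$, write $\theta=\theta(s)$, and scale so that $s=1$. Take $\ell_1,\kappa,W$ from Proposition~\ref{prop:calib}(i), and put $L=\ell a+\ell_1b-\kappa ab$. For any $\alpha',\beta'\in(0,1]$, inequality \eqref{eq:bilinear} gives
\begin{equation}\label{eq:compare}
\alpha'\beta'f\Bigl(\frac a{\beta'},\frac b{\alpha'}\Bigr)+\ell\bigl((1-\alpha')a+(1-\beta')b\bigr)\ge L+(\ell-\ell_1)(1-\beta')b\ge L .
\end{equation}
For $(\alpha',\beta')=(\alpha,\beta)$ both steps are equalities, because $\beta=1$ or $\ell_1=\ell$. Therefore \eqref{eq:support} yields
\[
F(\theta)\ge L-(m-1)c\,\theta=\alpha\beta\,w(p,q)+c\,v .
\]
For $\eta_1=p$ and $\eta_2=q$, the two limits in Proposition~\ref{prop:grid} equal $\theta$ and $\alpha\beta\,w(p,q)+c\,v$. If $\theta<1$, then $\alpha<1$, and a slight decrease of $\eta_1$ makes the limiting volume less than $\theta$. If $\beta=1$, we then also decrease $\beta$ slightly. This proves (ii).

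It remains to identify the minimum in \eqref{eq:front}. The bracket takes the value $F(\theta)$ at $(\alpha,\beta)$. Young's inequality states that $c\,x^m/y^{m-1}\ge\ell x-(m-1)c\,y$ for $x\ge0$ and $y>0$. Together with \eqref{eq:compare}, it shows that the bracket is never smaller than $L-(m-1)c\,\theta=F(\theta)$.
\end{proof}

\begin{remark}
(i) The parameter $s$ is the stress in the fibres. For $s\ge a/t$ the rectangles carry the hydrostatic stress $ts$, whatever the ratio $b/a$, and the front is elementary:
\[
\theta=\frac{a+b}s-\frac{(2t-1)\,ab}{t^2s^2},\qquad F=c\,(a+b)\,s^{m-1}+\Bigl(t^{m-2}-\frac{2c}t\Bigr)ab\,s^{m-2}.
\]
If $a>b$, the topology changes at $s=a/t$. The rectangles merge into solid layers perpendicular to the larger tension.

(ii) For $m=5$, the modulus used in \cite{BDGK}, we have $c=63/256$ and $t\approx0.654$. For $\Sigma=I$ this gives $F(\frac12)\approx60.6$, whereas Jensen's bound is $16$.

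(iii) In all cases $\theta^{m-1}F(\theta)\to c\,(a^++b^+)^m$ as $\theta\to0$. This is the cost of a Michell truss in which only the bars in tension count.
\end{remark}

\subsection{A lower bound for general loads}
In the model of \cite{BDGK}, the supports and the surface loads lie on the boundary of a bounded design domain. Without volume forces, the elastic stress of a shape, extended by zero, is divergence free in that domain. The front for uniform loads then gives a local lower bound.

\begin{corollary}\label{cor:general}
Let $m\ge2$, let $\widehat\Omega\subset\R^2$ be bounded and open, and let $\Omega_k\subset\widehat\Omega$ be measurable. Let $\sigma_k$ be symmetric, divergence free in $\widehat\Omega$ and zero outside $\Omega_k$. If $\one_{\Omega_k}\rightharpoonup\theta$ and $\sigma_k\rightharpoonup\sigma$ weakly in $L^2(\widehat\Omega)$, then
\[
\liminf_{k\to\infty}\int_{\Omega_k}w(\sigma_k)\,\mathrm dx\ge\int_{\{\theta>0\}}F(\theta(x),\sigma(x))\,\mathrm dx ,
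\]
where $F(\theta,\sigma)$ is evaluated with the eigenvalues of $\sigma$.
\end{corollary}
\begin{proof}
We may assume that the lower limit is a finite limit and that $w(\sigma_k)\,\mathrm dx$ converges weakly-$*$ to a measure $\mathfrak m$. Integrals of nonnegative quasiconvex functions of quadratic growth are weakly lower semicontinuous on divergence free fields in $L^2$ \cite[Theorem 3.7]{FM}. After subtraction of a linear function, this applies to every calibration $W$. We use it on small discs for the inequality
\[
w(\sigma_k)\ge s^m\bigl(W(\sigma_k/s)-(m-1)c\,\one_{\Omega_k}\bigr).
\]
This shows that the Lebesgue density of $\mathfrak m$ is at least $s^m(W(\sigma/s)-(m-1)c\,\theta)$ almost everywhere. By the proof of Theorem~\ref{thm:main}, $F$ is the supremum of these continuous functions of $(\theta,\sigma)$ and of $0$. A countable subfamily has the same supremum.
\end{proof}

\subsection{A bound for the Beurling--Ahlfors transform}
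Let $\mathcal B$ be the Beurling--Ahlfors transform, defined by $\mathcal B\,\partial_{\bar z}=\partial_z$. Iwaniec \cite{Iw} conjectured that its norm on $L^r$ is $r-1$ for $r\ge2$. For real-valued functions, \cite{BJ} gives the bound $\sqrt{r(r-1)}$. Theorem~\ref{thm:qc} yields the conjectured constant in this case, through the reduction of \cite{BMS}. We record this as a by-product and make no claim of priority for it.

\begin{corollary}
For $2\le r<\infty$ and real-valued $g\in L^r(\R^2)$ we have $\|\mathcal Bg\|_{L^r}\le(r-1)\|g\|_{L^r}$.
\end{corollary}
\begin{proof}
For $r=2$, $\mathcal B$ is an isometry. Let $r>2$. By density we may assume $g=\frac12\Delta\phi$ with real $\phi\in C_c^\infty(\R^2)$. Put $X=|g|$ and $Y=|\mathcal Bg|$, so that $D^2\phi$ has the eigenvalues $g\pm Y$. For $\sigma=\frac12(I+\cof D^2\phi)$ one computes
\[
4\,U_{1,1}(\sigma)-3=2g+Y^2-X^2+\bigl(X^2-(Y-1)^2\bigr)\one_{\{X+Y>1\}} .
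\]
The integrals of $g$ and of $Y^2-X^2=-\det D^2\phi$ vanish, and $U_{1,1}(I/2)=\frac34$. We apply Theorem~\ref{thm:qc}(i) on a large periodic cell, with $\phi/s$ in place of $\phi$. This gives $\int_{\{X+Y>s\}}(X^2-(Y-s)^2)\ge0$ for all $s>0$. Multiplying by $s^{r-3}$ and integrating in $s$, we obtain
\[
\int_{\R^2}\bigl((r-1)X-Y\bigr)(X+Y)^{r-1}\ge0 .
\]
The claim follows from Burkholder's pointwise inequality \cite{Bur},
\[
Y^r-(r-1)^rX^r\le r\,(1-1/r)^{r-1}\bigl(Y-(r-1)X\bigr)(X+Y)^{r-1}.\qedhere
\]
\end{proof}

\section{Conclusion and Outlook}
For a planar ceramic under one uniform load and $m\ge2$, the global trade-off between volume and Weibull failure intensity is given by \eqref{eq:front}. Weighted sums reach every point of this front. In biaxial tension, tracing it reduces to the scalar equation \eqref{eq:curve}. The square plate is thus a benchmark with an elastic state equation for which the distance of a computed front from the global one can be measured.

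For non-uniform loads we have proved only the lower bound of Corollary~\ref{cor:general}. The optimal grids use arbitrarily thin fibres, and the model ignores buckling and crushing, so the price of a minimal feature size remains to be quantified. Several load cases are not covered. Neither are three-dimensional bodies, for which there is no scalar Airy function and Lemma~\ref{lem:contact} needs a substitute.

\begin{thebibliography}{99}\small
\bibitem{ADN} S. Agmon, A. Douglis, L. Nirenberg. Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II. \emph{Comm. Pure Appl. Math.} 17 (1964), 35--92.
\bibitem{AJM} G. Allaire, F. Jouve, H. Maillot. Topology optimization for minimum stress design with the homogenization method. \emph{Struct. Multidiscip. Optim.} 28 (2004), 87--98.
\bibitem{AK} G. Allaire, R. V. Kohn. Optimal design for minimum weight and compliance in plane stress using extremal microstructures. \emph{Eur. J. Mech. A Solids} 12 (1993), 839--878.
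\bibitem{BIR} J.-F. Babadjian, F. Iurlano, F. Rindler. Shape optimization of light structures and the vanishing mass conjecture. arXiv:2102.09911.
\bibitem{BMS} A. Baernstein II, S. Montgomery-Smith. Some conjectures about integral means of $\partial f$ and $\bar\partial f$. In \emph{Complex Analysis and Differential Equations}, Uppsala, 1999, 92--109.
\bibitem{BJ} R. Ba\~nuelos, P. Janakiraman. $L^p$-bounds for the Beurling--Ahlfors transform. \emph{Trans. Amer. Math. Soc.} 360 (2008), 3603--3612.
\bibitem{BDGK} M. Bolten, O. T. Doganay, H. Gottschalk, K. Klamroth. Tracing locally Pareto optimal points by numerical integration. arXiv:2004.10820.
\bibitem{BGS} M. Bolten, H. Gottschalk, S. Schmitz. Minimal failure probability for ceramic design via shape control. arXiv:1311.6779.
\bibitem{Bou} G. Bouchitt\'e. Optimization of light structures: the vanishing mass conjecture. arXiv:2001.02022.
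\bibitem{Bur} D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158 (1988), 75--94.
\bibitem{DSE} T. De Weer, O. Sigmund, G. Eichfelder. Novel insights into Pareto fronts in multiobjective topology optimization and a comparative study of scalarization strategies. arXiv:2606.16792.
\bibitem{Dog} O. T. Doganay, H. Gottschalk, C. Hahn, K. Klamroth, J. Schultes, M. Stiglmayr. Gradient based biobjective shape optimization to improve reliability and cost of ceramic components. arXiv:1905.07566.
\bibitem{FM} I. Fonseca, S. M\"uller. $\mathcal A$-quasiconvexity, lower semicontinuity, and Young measures. \emph{SIAM J. Math. Anal.} 30 (1999), 1355--1390.
\bibitem{Iw} T. Iwaniec. Extremal inequalities in Sobolev spaces and quasiconformal mappings. \emph{Z. Anal. Anwendungen} 1 (1982), 1--16.
\bibitem{KS} R. V. Kohn, G. Strang. Optimal design and relaxation of variational problems I--III. \emph{Comm. Pure Appl. Math.} 39 (1986).
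\bibitem{Kon} V. A. Kondrat'ev. Boundary value problems for elliptic equations in domains with conical or angular points. \emph{Trudy Moskov. Mat. Obshch.} 16 (1967), 209--292.
\bibitem{Lip} R. Lipton. Optimal lower bounds on the hydrostatic stress amplification inside random two-phase elastic composites. \emph{J. Mech. Phys. Solids} 53 (2005), 2471--2481.
\bibitem{MM} S. Mayboroda, V. Maz'ya. Boundedness of the Hessian of a biharmonic function in a convex domain. arXiv:math/0611058.
\bibitem{Fill} \emph{Optimal fillings and the $\Gamma$-limit of light structures.} Preprint, arXiv:2612.48733.
\bibitem{PS} W. Prager, J. L. Synge. Approximations in elasticity based on the concept of function space. \emph{Quart. Appl. Math.} 5 (1947), 241--269.
\bibitem{Sig} O. Sigmund. A new class of extremal composites. \emph{J. Mech. Phys. Solids} 48 (2000), 397--428.
\bibitem{Sv} V. \v Sver\'ak. New examples of quasiconvex functions. \emph{Arch. Rational Mech. Anal.} 119 (1992), 293--300.
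\end{thebibliography}
\end{document}
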